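\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\title{Does Active Learning Overfit the Ensemble? A Threshold for Sensor
Placement in Physics-Information-Aided Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-information-aided Kriging (PhIK) estimates a covariance from $M$
simulations and places each new sensor where the resulting posterior variance is
largest. The same simulations therefore choose the sensors, fit the predictor and
report its error. We ask when this reuse is harmless, for a Gaussian model on $n$
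sites. Suppose that each of $N$ sensors is drawn with probability proportional to
the $\beta$-th power of the reported variance. We prove that, at every site and
step, the reported variance and the actual prediction error obey the formulas
known for sensors fixed in advance, with relative error
$O(\sqrt{\log n/p}+\beta\log n/p)$, where $p=M-N-1$. This holds for every
covariance, and the error does not accumulate over the adaptive choices.
Consequently, $N+O(\varepsilon^{-2}\log^2 n)$ simulations suffice to place $N$
sensors, each within a factor $1-\varepsilon$ of the largest true variance. The
standard bound requires order $\varepsilon^{-2}N\log(en/N)$ simulations. When $N$
is proportional to $M$, our range of $\beta$ is optimal up to the logarithm: the
formulas can fail once $\beta$ is of order $M$. In particular, they can fail for
the original rule, which takes the exact maximum.
\end{abstract}

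\section{Introduction}

Kriging predicts a random field from a few observations and attaches a variance
to each prediction. In physics-information-aided Kriging (PhIK), introduced by
Yang, Tartakovsky and Tartakovsky~\cite{phik}, the mean and covariance are the
empirical statistics of $M$ runs of a stochastic simulation model. The method
comes with an active learning algorithm that repeatedly adds a sensor at the
maximum of the posterior variance. Greedy placement from an ensemble is also used
in data assimilation, e.g., \cite{saito}. Since simulations are expensive, $M$ is
often not much larger than the number $N$ of sensors.

For a Gaussian model and sensors fixed in advance, the effect of a finite
ensemble is classical~\cite{breiman}. The reported variance is too small by a
factor of about $1-N/M$, the actual error is too large by the reciprocal factor,
and both factors are known to the user. Active learning changes the situation,
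because the sensors now depend on the sampling noise. Does the algorithm select
sensors that explain the ensemble better than they explain the field? How many
simulations prevent this?

The usual rigorous answer is to control all designs at once. On $n$ candidate
sites, the restricted isometry argument~\cite{baraniuk} gives relative accuracy
$\varepsilon$ with order $\varepsilon^{-2}N\log(en/N)$ simulations. The closest
work aiming at less is in numerical linear algebra, where the same computation
appears as column-pivoted QR on a Gaussian sketch. Xiao, Gu and
Langou~\cite[Theorem~2]{xiao} state that logarithmic additive oversampling gives
nearly maximal pivots, but their argument treats the sketch as Gaussian after
conditioning on the pivots. Duersch and Gu~\cite[Section~3.3]{duersch} point out
this selection bias and proceed as though it were absent. The recent theory of
Divan and Gilles~\cite{divan} for randomized pivoting explicitly leaves out
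blocked pivot selection and recycled sketches.

In this work, we answer the question for the family of rules that draw a sensor
with probability proportional to the $\beta$-th power of the reported variance.
The rule of~\cite{phik} is the case $\beta=\infty$. We prove that the formulas for
fixed sensors remain valid as long as $\beta$ is small compared with
$(M-N)/\log n$. This range includes rules that are almost exactly greedy, and it
reduces the required ensemble to $N+O(\varepsilon^{-2}\log^2n)$. Conversely, we
construct a field with $2N+2$ sites on which the formulas fail for $\beta$ of
order $M$ or larger. For the exact maximum and $M=2N$, the true variance can
exceed the corrected reported variance by $88\%$. A random perturbation of the
variances far below their Monte Carlo error removes this effect.

Our main tool is the gradient, with respect to the ensemble, of the logarithm of
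the probability of a design. This gradient is a matrix martingale. Successive
sensors contribute to it in orthogonal directions, so its operator norm stays
small even when the design reveals many bits about the ensemble.

Section~\ref{sec:method} sets up the problem and states the two theorems.
Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:concl}
concludes. The theorems are proved in the appendices.

\section{Methodology}
\label{sec:method}

We first recall PhIK and its behavior for fixed sensors. We then treat randomized
active learning, and finally the rules that are too close to the exact maximum.

\subsection{PhIK framework}

Let $u$ be a Gaussian field on a set $D$ of $n$ sites, such as the nodes of a
simulation grid. Its mean is arbitrary, and we assume only that its covariance
has rank at least $N$. Let $\mu_{MC}$ and $k_{MC}$ be the sample mean and unbiased
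sample covariance of $M$ independent realizations. The field to be reconstructed
is a further independent realization. Throughout,
\[
 m=M-1,\qquad p=m-N\ge 2 .
\]
Given noiseless observations $\bm y$ at $x_1,\dots,x_j$, the PhIK prediction and
the \emph{reported variance} are
\begin{equation}
 \hat y_j(x)=\mu_{MC}(x)+\bm c^\trans\mat C^{-1}(\bm y-\bm\mu),\qquad
 \hat s_j^2(x)=k_{MC}(x,x)-\bm c^\trans\mat C^{-1}\bm c,
\end{equation}
where $\mat C=(k_{MC}(x_i,x_l))_{i,l\le j}$, $\bm c=(k_{MC}(x_i,x))_{i\le j}$ and
$\bm\mu=(\mu_{MC}(x_i))_{i\le j}$. For the designs considered here $\mat C$ is
almost surely invertible, so no regularization is needed.

We compare $\hat s_j^2$ with two quantities that the user cannot compute. The
\emph{true variance} $\sigma_j^2(x)$ is the Kriging variance for the same sensors
under the exact covariance. The \emph{actual error} is
\[
 \mathcal E_j(x)=\E\big[(u(x)-\hat y_j(x))^2\mid
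 \text{ensemble},\,x_1,\dots,x_j\big].
\]
If the sensors are fixed in advance, then $m\hat s_j^2(x)/\sigma_j^2(x)$ has the
$\chi^2_{m-j}$ distribution, and
$\E\,\mathcal E_j(x)=(1+\frac1M)\frac{m-1}{m-j-1}\sigma_j^2(x)$. In short,
\begin{equation}
 \label{eq:fixed}
 \hat s_j^2\approx(1-j/m)\,\sigma_j^2,\qquad
 \mathcal E_j\approx(1-j/m)^{-1}\sigma_j^2 .
\end{equation}

\subsection{Randomized active learning}

Algorithm~\ref{algo} has one parameter $\beta\in(0,\infty]$. Its random draw is
equivalent to maximizing $\hat s_j^2(x)\exp(\Gamma_x/\beta)$, with fresh
independent standard Gumbel variables $\Gamma_x$. Thus $1/\beta$ is the relative
size of a perturbation that breaks near ties.

\begin{algorithm}[h]
\caption{Active learning with exponent $\beta$}
\label{algo}
\begin{algorithmic}[1]
\State Run $M$ simulations and form $\mu_{MC}$ and $k_{MC}$.
\For{$j=0,\dots,N-1$}
\State Draw $x_{j+1}=x$ with probability proportional to $(\hat s_j^2(x))^\beta$.
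       If $\beta=\infty$, take a maximizer of $\hat s_j^2$.
\EndFor
\State Observe the field at $x_1,\dots,x_N$ and return $\hat y_N$ and $\hat s_N^2$.
\end{algorithmic}
\end{algorithm}

The following theorem extends Eq.~\eqref{eq:fixed} to these sensors. We write
$A=(1\pm t)B$ for $|A-B|\le tB$.

\begin{thm}
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let
$0<\delta\le1/2$ and $\ell=\log(n/\delta)$, and suppose that
\[
 \eta:=\sqrt{\frac{\ell}{p}}+\frac{\beta\ell}{p}\le c .
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{algo} satisfies
\begin{align}
 \hat s_j^2(x)&=(1\pm C\eta)\,(1-j/m)\,\sigma_j^2(x),\label{eq:a}\\
 \mathcal E_j(x)&=(1\pm C\eta)\,(1-j/m)^{-1}\sigma_j^2(x)\label{eq:b}
\end{align}
for all $x\in D$ and $0\le j\le N$, and
\begin{equation}
 \label{eq:c}
 \sigma_j^2(x_{j+1})\ge(1-C\eta-C\ell/\beta)\max_{x\in D}\sigma_j^2(x)
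 \qquad(0\le j<N).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. The first term of $\eta$ is the sampling
error that is already present for fixed sensors. The second is the cost of all
$N$ adaptive choices together. Neither term involves the smoothness or the
condition number of the covariance. The errors are relative, so the theorem is
also informative at sites whose variance has become very small.

The exponent must be large for the sensors to be good, and small for the reported
variance to be reliable. Balancing these requirements gives the following rule.

\begin{corollary}
\label{cor}
Let $0<\varepsilon\le1/2$ and $\beta=\sqrt p$. If
$M\ge N+C'\varepsilon^{-2}\log^2(n/\delta)$, with $C'$ a sufficiently large
absolute constant, then with probability at least $1-\delta$, at all sites and
steps,
\[
 \mathcal E_j(x)=(1\pm\varepsilon)\,\frac{\hat s_j^2(x)}{(1-j/m)^2},\qquad
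 \sigma_j^2(x_{j+1})\ge(1-\varepsilon)\max_{x\in D}\sigma_j^2(x).
\]
\end{corollary}
\begin{proof}
Both $\eta$ and $\ell/\beta$ are $O(\ell/\sqrt p)=O(\varepsilon/\sqrt{C'})$.
Combine Eqs.~\eqref{eq:a} and \eqref{eq:b} for the first claim, and use
Eq.~\eqref{eq:c} for the second.
\end{proof}

Hence a single ensemble gives a nearly greedy design for the unknown covariance
and a computable estimate of the actual error at every site. No simulations have
to be held out.

\subsection{Overfitting for large exponents}

The restriction on $\beta$ cannot be removed.

\begin{thm}
\label{thm:lower}
Let $M\to\infty$ with $N/M\to\gamma\in(0,1)$ and $\beta/M\to b\in(0,\infty]$, where
$\beta=\infty$ is allowed. There are a constant $R=R(\gamma,b)>1$ and Gaussian
fields on $2N+2$ sites, each with a distinguished site $x^\circ$, such that with
probability tending to one
\[
 \sigma_N^2(x^\circ)\ge R\,\frac{\hat s_N^2(x^\circ)}{1-N/m}
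 \qquad\text{and}\qquad
 \sigma_N^2(x_{N+1})\le\frac1R\max_{x\in D}\sigma_N^2(x).
\]
Here $x_{N+1}$ is the sensor chosen by one more step of Algorithm~\ref{algo}. If
$b=\infty$, one can take
\begin{equation}
 \label{eq:R}
 R=1+\sqrt{\frac{2\Lambda}{\pi}}+\frac{\Lambda}{\pi},\qquad
 \Lambda=\log\frac1{1-\gamma}.
\end{equation}
\end{thm}

The fields are described in Section~\ref{sec:pairs} and analyzed in
Appendix~\ref{app:lower}. On these same fields, Theorem~\ref{thm:main} gives a
vanishing relative error whenever $\beta=o(M/\log M)$. The onset of overfitting is
therefore at $\beta\approx M$, up to one logarithm. The corresponding perturbation
$1/M$ is much smaller than the Monte Carlo error $1/\sqrt M$ of the variances.

For the exact maximum, Eq.~\eqref{eq:R} gives $R>1.29$ with ten simulations per
sensor, $R>1.88$ with two, and $R\to\infty$ as $\gamma\to1$. Since
$R\ge1+\sqrt{2\gamma/\pi}$, a fixed accuracy $\varepsilon$ requires order
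$N/\varepsilon^2$ simulations in the worst case as $N\to\infty$. This matches the
restricted isometry bound when $n=O(N)$. By Corollary~\ref{cor}, the randomized
rule needs only $(1+o(1))N$ simulations in the same setting. The second inequality
of Theorem~\ref{thm:lower} also shows that \cite[Theorem~2]{xiao} does not hold as
stated, even when all pivots are chosen in a single block.

\subsection{Discussion}

\subsubsection{Limitations}
The proofs use Gaussianity. They cover, for instance, linear equations with
Gaussian forcing or boundary data, but not the nonlinear examples of~\cite{phik}.
We do not treat a regularized covariance matrix, and we have not optimized the
constants. Two logarithmic gaps remain open. One is the behavior for $\beta$
between $M/\log M$ and $M$. The other is whether the exact maximum needs the factor
$\log(en/N)$ when $n$ is much larger than $N$.

\subsubsection{Computational cost}
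Algorithm~\ref{algo} is a pivoted QR factorization of the centered $M\times n$
ensemble matrix, and costs $O(MnN)$ operations. The random draws add $O(nN)$
operations and no simulations.

\subsubsection{Connection with other methods}
The selection rule is not new. For $\beta=1$ it is randomly pivoted
Cholesky~\cite{chen}, other powers are considered in~\cite{chen,steinerberger},
and it is an exponential mechanism~\cite{mcsherry} applied to $\log\hat s_j^2$.
The analyses in~\cite{chen,steinerberger} concern the matrix being factored,
whereas we compare with the unknown covariance behind it.

That randomization limits selection bias is a principle of adaptive data
analysis~\cite{dwork,russo} and of selective inference~\cite{tian}. The general
bounds in~\cite{dwork,russo} accumulate over rounds. We avoid this accumulation by
using the orthogonality of Kriging residuals. The proof also uses a filtration
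from Bourgain's proof of the vector-valued Stein inequality~\cite{bourgain},
Randrianantoanina's bound for matrix martingale transforms~\cite{randri}, and
integration by parts for Wishart matrices in the manner of Haff~\cite{haff}.

\section{Examples}
\label{sec:examples}

Both examples are analytical. The first turns Corollary~\ref{cor} into a
convergence rate, and the second explains how the exact maximum overfits.

\subsection{Fields with decaying widths}
Let $d_j$ be the smallest value of the maximal posterior standard deviation
attainable with $j$ arbitrary linear measurements and the exact covariance. This
is the Kolmogorov width of $\{u(x)-\E u(x):x\in D\}$ in $L^2$. Suppose that
$d_0\le A$ and $d_j\le Aj^{-\alpha}$ for all $j\ge1$, with $\alpha>0$. By
\cite[Theorem~3.1]{binev}, any design with
$\sigma_j^2(x_{j+1})\ge\frac12\max_x\sigma_j^2(x)$ at each step satisfies
$\max_x\sigma_N(x)\le C_\alpha AN^{-\alpha}$. Take $\beta=\sqrt p$ and
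$M\ge2N+C\log^2(n/\delta)$. Corollary~\ref{cor} and Eq.~\eqref{eq:b} then give
\[
 \max_{x\in D}\mathcal E_N(x)^{1/2}\le C'_\alpha AN^{-\alpha}
\]
with probability at least $1-\delta$. Asymptotically, two simulations per sensor
suffice for the rate of the widths.

\subsection{Pairs of nearly identical sensors}
\label{sec:pairs}
Let $\xi_0,\dots,\xi_{N+1}$ be independent standard normal variables, and let
$\Lambda$ be as in Eq.~\eqref{eq:R}. Split $\{1,\dots,N\}$ into groups
$I_1,\dots,I_B$ of sizes $K_t\in[K,2K]$, where $K=\lfloor m^{3/4}\rfloor$. Put
\[
 m_t=m-\sum_{s<t}K_s,\qquad c_t=m_t/m,\qquad \rho_t=(\Lambda m_t)^{-1/2}.
\]
The sites are the pairs $(i,+)$, $(i,-)$ and two further sites $x^\circ$, $x'$, with
\begin{equation}
 \label{eq:field}
 u(i,\pm)=c_t(\xi_i\pm\rho_t\xi_0)\quad(i\in I_t),\qquad
 u(x^\circ)=m^{-1/4}\xi_0,\qquad
 u(x')=\frac{m^{-1/4}}{\sqrt{2R'}}\,\xi_{N+1}.
\end{equation}
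The constant $R'>R$ is fixed at the end of Appendix~\ref{app:lower}.

The factors $c_t$ make the algorithm work through the groups in order, taking one
site from each pair. The true variance of $\xi_0$ does not depend on the signs
chosen. The exact maximum, however, always takes the sign of the sample
correlation between the residuals of $\xi_i$ and $\xi_0$. Each sensor then appears
to explain slightly more of $\xi_0$ than it does, and these $N$ errors add up.

\section{Conclusion}
\label{sec:concl}
Active learning in PhIK can overfit the ensemble, and whether it does depends on
how near ties are broken. With the exact maximum, the reported variance and the
sensor placement can both be wrong by a constant factor, for any fixed number of
simulations per sensor. With a small random perturbation, the formulas for fixed
sensors hold for every Gaussian model, and the ensemble needs only
polylogarithmically more members than there are sensors. Extending this result to
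non-Gaussian simulation models is a natural next step.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$S_q$ for the Schatten class, and $\|\cdot\|_k$ for the $L^k$ norm of a random
scalar or vector. The letter $C$ denotes absolute constants.

We use one substantial external result. There is an absolute constant $C_0$ such
that, for $2\le q\le k$, all matrix-valued martingale differences $\mat d_i$ and
all predictable scalars $\omega_i\in[-1,1]$ satisfy
\begin{equation}
 \label{eq:umd}
 \Big\|\sum_i\omega_i\mat d_i\Big\|_{L^k(S_q)}
 \le C_0k\,\Big\|\sum_i\mat d_i\Big\|_{L^k(S_q)}.
\end{equation}
For $q=k$, this is the bound on the UMD constant of $S_k$
in~\cite[Section~4]{randri}. Predictable multipliers obey the same bound as
signs~\cite[Section~4.2]{hytonen}. The case $q=2$ follows because a Hilbert space
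embeds isometrically in $S_k$ as a column. The remaining cases follow by complex
interpolation.

Fix
\[
 r=\lceil\log(12n^2/\delta)\rceil,\qquad k=2r,\qquad \lambda=2C_0\beta k,\qquad
 f=\frac{2e\lambda}{\sqrt p},\qquad
 \theta=\sqrt{\frac{k}{p-1}}+\frac{\lambda}{p-1}.
\]
Then $k\le C\ell$. If $c$ is small enough, we have $k\le p/8$, $\lambda\le p/8$,
$f\le\sqrt p$ and $\theta\le1/2$. Moreover, $\theta\le C\eta$ and
$\sqrt k+f\le C\eta\sqrt p$.

\subsection{The ensemble as a Gaussian matrix}
Write $u(x)=\E u(x)+\bm a_x^\trans\bm\xi$ with $\bm\xi\sim\mathcal N(0,\mat I_n)$.
An orthogonal transformation of the $M$ samples gives
\[
 k_{MC}(x,x')=\frac1m(\mat G\bm a_x)^\trans\mat G\bm a_{x'},\qquad
 \mu_{MC}(x)=\E u(x)+\bm a_x^\trans\bar{\bm\xi}.
\]
Here $\mat G$ is an $m\times n$ standard Gaussian matrix, and
$\bar{\bm\xi}\sim\mathcal N(0,\mat I/M)$ is independent of $\mat G$ and the design.

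Let the columns of $\mat U_j$ be the Gram--Schmidt basis of
$\bm a_{x_1},\dots,\bm a_{x_j}$. Put $\mat Z_j=\mat G\mat U_j$, let $\mat Z_j^+$ be
its pseudoinverse, and let $\mat P_j$ project onto its range. The vector
$\bm a_j^\perp(x)=(\mat I-\mat U_j\mat U_j^\trans)\bm a_x$ has norm $\sigma_j(x)$.
If it vanishes, then $\hat s_j(x)=\mathcal E_j(x)=0$, and $x$ is not selected. All
expectations involving a fixed pair $(j,x)$ are therefore restricted to the event
$\sigma_j(x)>0$. On this event, define
\begin{gather*}
 \bm v_j(x)=\bm a_j^\perp(x)/\sigma_j(x),\qquad \bm g=\mat G\bm v_j(x),\qquad
 \varrho_j(x)=|(\mat I-\mat P_j)\bm g|,\\
 \bm e_j(x)=\sigma_j(x)\big(\bm v_j(x)-\mat U_j\mat Z_j^+\bm g\big),\qquad
 \tau_j(x)=|\mat G\bm e_j(x)|=\sigma_j(x)\varrho_j(x).
\end{gather*}
We drop $j$ and $x$ when they are clear. The vector $\bm e$ minimizes
$|\mat G\bm e|$ over $\bm a_x+\operatorname{range}\mat U$, and the prediction error
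is $\bm e^\trans(\bm\xi-\bar{\bm\xi})$. Hence
\begin{equation}
 \label{eq:repr}
 m\hat s_j^2(x)=\tau^2=\sigma^2\varrho^2,\qquad
 \mathcal E_j(x)=|\bm e|^2+(\bm e^\trans\bar{\bm\xi})^2,\qquad
 |\bm e|^2=\sigma^2(1+|\mat Z^+\bm g|^2).
\end{equation}

\subsection{The gradient of the selection probability}
Given $\mat G$, a design $S=(x_1,\dots,x_j)$ has probability
\[
 w_S(\mat G)=\prod_{i=1}^j\pi_i(x_i),\qquad
 \pi_i(x)=\frac{\tau_{i-1}(x)^{2\beta}}{\sum_{x'}\tau_{i-1}(x')^{2\beta}} .
\]
Put $\mat F_j=\nabla_{\mat G}\log w_S$. Gaussian integration by parts for each $S$,
followed by summation over $S$, gives
\begin{equation}
 \label{eq:ibp}
 \E\dv\mat X=\E\langle\mat G,\mat X\rangle-\E\langle\mat F_j,\mat X\rangle
\end{equation}
for vector fields $\mat X=\mat X_S(\mat G)$. Derivatives are taken with $S$ fixed,
and expectations are over both $\mat G$ and the design.

We justify this for the functions used below. Let $\Theta$ be one plus the largest
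value of $\|\mat Z^+\|$ over the finitely many linearly independent designs with
at most $N+1$ sites. Then $\Theta$ has finite moments of every order below $p$. It
is infinite only on an algebraic set of codimension at least $p$, which almost
every line parallel to a coordinate axis misses. Off this set, our functions,
multiplied by $w_S$, are smooth. They and their derivatives are bounded by a
polynomial in $\|\mat G\|$ times $\Theta^{2k}$. So they belong to the Gaussian
Sobolev space $W^{1,2}$, and all the moments below are finite.

Since $\bm e$ is a minimizer, $\nabla\tau^2=2\mat G\bm e\bm e^\trans$. Put
$\bm q_j(x)=\mat G\bm e_j(x)/\tau_j(x)$. Then
\begin{equation}
 \label{eq:score}
 \mat F_j=2\beta\sum_{i=1}^j(\mat A_i-\E_{i-1}\mat A_i),\qquad
 \mat A_i=\frac{\bm q_{i-1}(x_i)\,\bm e_{i-1}(x_i)^\trans}{\tau_{i-1}(x_i)},
\end{equation}
where $\E_{i-1}$ conditions on $\mat G,x_1,\dots,x_{i-1}$. Define $\mat A_i^\perp$
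and $\mat F_j^\perp$ in the same way, with $\bm a_{i-1}^\perp$ in place of
$\bm e_{i-1}$. At every site, the difference $\bm e_{i-1}-\bm a_{i-1}^\perp$ lies in
the range of $\mat U_{i-1}$. Therefore
\begin{equation}
 \label{eq:perp}
 \mat F_j\bm v_j(x)=\mat F_j^\perp\bm v_j(x).
\end{equation}

\begin{lemma}
\label{lem:score}
For $2\le q\le k$,
\[
 \|\mat F_j\|_{L^k(S_q)}\le\lambda\|\mat Z_j^+\|_{L^k(S_q)},\qquad
 \|\mat F_j^\perp\|_{L^k(S_k)}\le
 \lambda\Big(\sum_{i=1}^j\E\,\varrho_{i-1}(x_i)^{-k}\Big)^{1/k}.
\]
\end{lemma}
\begin{proof}
Let $\epsilon_i$ be uniform random signs, independent of each other and of
everything else. Reveal $\mat G,\epsilon_1,x_1,\epsilon_2,x_2,\dots$ in this order.
The martingale differences of $\sum_i\epsilon_i\mat A_i$ are then, alternately,
\[
 \epsilon_i\E_{i-1}\mat A_i\qquad\text{and}\qquad
 \epsilon_i(\mat A_i-\E_{i-1}\mat A_i).
\]
Multiply the first by $0$ and the second by $\epsilon_i$, which is predictable at
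that time. The resulting sum is $\mat F_j/(2\beta)$. By Eq.~\eqref{eq:umd},
\[
 \|\mat F_j\|_{L^k(S_q)}\le\lambda\Big\|\sum_i\epsilon_i\mat A_i\Big\|_{L^k(S_q)},
\]
and the same holds for $\mat F_j^\perp$ and $\mat A_i^\perp$.

The vectors $\bm q^{(i)}=\bm q_{i-1}(x_i)$ form an orthonormal basis of the range
of $\mat Z_j$. The vector $\bm e_{i-1}(x_i)/\tau_{i-1}(x_i)$ lies in the range of
$\mat U_j$, and $\mat G$ maps it to $\bm q^{(i)}$. It therefore equals
$\mat U_j\mat Z_j^+\bm q^{(i)}$, and
\[
 \sum_i\epsilon_i\mat A_i
 =\Big(\sum_i\epsilon_i\bm q^{(i)}\bm q^{(i)\trans}\Big)(\mat U_j\mat Z_j^+)^\trans .
\]
This matrix has the same nonzero singular values as $\mat Z_j^+$. The vectors
$\bm v_{i-1}(x_i)$ are also orthonormal, so
\[
 \sum_i\epsilon_i\mat A_i^\perp
 =\sum_i\frac{\epsilon_i}{\varrho_{i-1}(x_i)}\,\bm q^{(i)}\bm v_{i-1}(x_i)^\trans
\]
has nonzero singular values $1/\varrho_{i-1}(x_i)$.
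\end{proof}

\subsection{The residual at one site}

\begin{lemma}
\label{lem:induction}
For every $j\le N$ and $x\in D$,
\[
 \|\mat F_j\bm v_j(x)\|_k\le f,\qquad \|1/\varrho_j(x)\|_k\le2/\sqrt p .
\]
\end{lemma}
\begin{proof}
We use induction on $j$, starting from $\mat F_0=0$. Suppose that the second bound
holds at all earlier steps. Summing over the possible values of $x_i$ gives
$\E\,\varrho_{i-1}(x_i)^{-k}\le n(2/\sqrt p)^k$ for $i\le j$. By
Eq.~\eqref{eq:perp} and Lemma~\ref{lem:score},
\[
 \|\mat F_j\bm v\|_k\le\lambda\,(Nn)^{1/k}\,\frac{2}{\sqrt p}\le f .
\]
Next, apply Eq.~\eqref{eq:ibp} to
$\mat X=\varrho^{-k}(\mat I-\mat P)\bm g\bm v^\trans$. This field changes $\bm g$
and leaves $\mat Z$ fixed, so $\dv\mat X=(m-j-k)\varrho^{-k}$. We obtain
\[
 (m-j-k)\,\E\varrho^{-k}\le\E\varrho^{2-k}+\E\big[|\mat F_j\bm v|\varrho^{1-k}\big].
\]
Put $z=\sqrt p\,\|1/\varrho\|_k$. H\"older's inequality, together with
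$m-j-k\ge3p/4$ and $f\le\sqrt p$, gives $\frac34z^2\le1+z$. Hence $z\le2$.
\end{proof}

\begin{lemma}
\label{lem:lip}
Let $h\ge0$ be a $1$-Lipschitz function of $\bm g$, which may also depend on the
design and on $\mat Z$. Let $h_*^2$ be the mean of $h^2$ when $\bm g$ is replaced
by an independent standard Gaussian vector. Then
$\|h(\bm g)-h_*\|_k\le1+2\sqrt k+2f$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the standard Gaussian measure on $\mathbb R^m$, and let
$\bar h=\int h\,d\Pi$. For independent $\bm z,\bm z'\sim\Pi$ and
$\psi\in W^{1,2}(\Pi)$, the Gaussian covariance identity~\cite{bobkov} gives
\[
 \int(h-\bar h)\psi\,d\Pi
 =\int_0^1\E\big\langle\nabla h(\bm z),\nabla\psi(t\bm z+\sqrt{1-t^2}\,\bm z')\big\rangle\,dt
 \le\int|\nabla\psi|\,d\Pi .
\]
Fix $S$ and $\mat G(\mat I-\bm v\bm v^\trans)$, which determine $\mat Z$. Take
$\psi=(h-\bar h)_+^{k-1}w_S$, and note that $\nabla_{\bm g}w_S=w_S\mat F_j\bm v$.
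Integrating over the remaining variables and summing over $S$ yields
\[
 \E(h-\bar h)_+^k\le(k-1)\E(h-\bar h)_+^{k-2}
 +\E\big[|\mat F_j\bm v|(h-\bar h)_+^{k-1}\big].
\]
By Lemma~\ref{lem:induction} and H\"older's inequality, $z=\|(h-\bar h)_+\|_k$
satisfies $z^2\le k+fz$. Thus $z\le\sqrt k+f$. The same argument applies to $-h$.
Finally, $0\le h_*-\bar h\le1$ by the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{The covariance at the selected sensors}
Fix $j\ge1$, and put
\[
 d=m-j,\qquad \mat W=\mat Z^\trans\mat Z,\qquad T_s=\tr\mat W^{-s},\qquad
 \bar T=\frac{j}{d-1}.
\]

\begin{lemma}
\label{lem:trace}
We have $\|T_1-\bar T\|_r\le2\theta\bar T$ and $(\E T_r)^{1/r}\le C(1+\bar T)/p$.
\end{lemma}
\begin{proof}
The derivative of $\mat W^{-s}$ with respect to $\mat Z$, in the direction
$\mat H$, is
\[
 -\sum_{i=1}^s\mat W^{-i}(\mat H^\trans\mat Z+\mat Z^\trans\mat H)\mat W^{-(s+1-i)}.
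\]
Taking traces and using $T_0=j$, we get
\begin{equation}
 \label{eq:div}
 \dv(\mat Z\mat W^{-s})=(d-s)T_s-\sum_{i=1}^{s-1}T_iT_{s-i},\qquad
 \langle\nabla T_s,\mat Z\mat W^{-s}\rangle=-2sT_{2s}\ge-2sT_s^2 .
\end{equation}
Also $\langle\mat Z,\mat Z\mat W^{-s}\rangle=T_{s-1}$. For $1\le s\le r$, put
$L_s=\|T_s\|_{r/s}$. Schatten duality and Lemma~\ref{lem:score} give
\begin{equation}
 \label{eq:force}
 |\langle\mat F_j,\mat Z\mat W^{-s}\mat U^\trans\rangle|
 \le\|\mat F_j\|_{S_{2s}}T_s^{1-1/(2s)},\qquad
 \|\mat F_j\|_{L^k(S_{2s})}\le\lambda L_s^{1/(2s)} .
\end{equation}

Let $\Delta=T_1-\bar T$, and apply Eq.~\eqref{eq:ibp} to
$\mat X=|\Delta|^{r-2}\Delta\,\mat Z\mat W^{-1}\mat U^\trans$. This gives
\[
 (d-1)\E|\Delta|^r\le2(r-1)\E\big[|\Delta|^{r-2}T_1^2\big]
 +\E\big[|\Delta|^{r-1}\|\mat F_j\|_{S_2}T_1^{1/2}\big].
\]
By H\"older's inequality,
$(p-1)\|\Delta\|_r^2\le kL_1^2+\lambda L_1\|\Delta\|_r$, so
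$\|\Delta\|_r\le\theta L_1$. Since $L_1\le\bar T+\|\Delta\|_r$ and $\theta\le1/2$,
we obtain $L_1\le2\bar T$ and the first claim.

For $2\le s\le r$, take $\mat X=T_s^{r/s-1}\mat Z\mat W^{-s}\mat U^\trans$.
Eqs.~\eqref{eq:ibp}, \eqref{eq:div} and \eqref{eq:force} give
\[
 (d-k)\E T_s^{r/s}\le
 \E\Big[T_s^{r/s-1}\Big(T_{s-1}+\sum_{i=1}^{s-1}T_iT_{s-i}\Big)\Big]
 +\lambda\E T_s^{r/s}.
\]
Using H\"older's inequality and $k+\lambda\le d/2$, we find
\[
 \frac d2L_s\le L_{s-1}+\sum_{i=1}^{s-1}L_iL_{s-i}.
\]
Let $\mathsf c_1=1$ and $\mathsf c_s=\sum_{i=1}^{s-1}\mathsf c_i\mathsf c_{s-i}$.
These are the Catalan numbers, and $\mathsf c_{s-1}\le\mathsf c_s\le4^{s-1}$.
Induction gives $L_s\le\mathsf c_sL_1(2(1+L_1)/d)^{s-1}$. Therefore
\[
 \E T_r=L_r\le\frac{dL_1}{8}\Big(\frac{8(1+L_1)}{d}\Big)^r .
\]
The second claim follows from $dL_1\le4n$, $n^{1/r}\le e$ and $d\ge p$.
\end{proof}

\subsection{Completion of the proof}
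Apply Lemma~\ref{lem:lip} to $h=|(\mat I-\mat P)\bm g|$, for which
$h_*=\sqrt{m-j}$. For $j\ge1$, apply it also to
$h=|\mat Z^+\bm g|/\|\mat Z^+\|$, for which $h_*=\sqrt{T_1}/\|\mat Z^+\|$. Combine
these with Lemma~\ref{lem:trace} and $\|\mat Z^+\|^{2r}\le T_r$. By Markov's
inequality, each of the bounds
\begin{align*}
 \big|\varrho-\sqrt{m-j}\big|&\le C\eta\sqrt p,&
 \big||\mat Z^+\bm g|-\sqrt{T_1}\big|&\le C\eta\sqrt p\,\|\mat Z^+\|,\\
 |T_1-\bar T|&\le C\eta\bar T,&
 \|\mat Z^+\|^2&\le C(1+\bar T)/p
\end{align*}
fails with probability at most $e^{-r}$. The same is true of
\[
 (\bm e^\trans\bar{\bm\xi})^2\le\frac{k}{M}|\bm e|^2
 \qquad\text{and}\qquad
 \hat s_j^2(x_{j+1})\ge e^{-k/\beta}\max_x\hat s_j^2(x).
\]
The first is a Gaussian tail bound. The second fails with probability at most
$ne^{-k}$, by the definition of the algorithm. There are at most $12n^2$ events in
total, so all these bounds hold with probability at least $1-\delta$.

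On this event, Eq.~\eqref{eq:a} follows from Eq.~\eqref{eq:repr}. Moreover,
\[
 1+|\mat Z^+\bm g|^2=(1\pm C\eta)(1+\bar T),\qquad
 1+\bar T=\frac{m-1}{m-j-1}=\Big(1\pm\frac2p\Big)\frac{m}{m-j},
\]
where both statements are trivial for $j=0$. With Eq.~\eqref{eq:repr}, this proves
Eq.~\eqref{eq:b}. The bound on $\hat s_j^2(x_{j+1})$ and Eq.~\eqref{eq:a} give
Eq.~\eqref{eq:c}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the field in Eq.~\eqref{eq:field}. Let
$\bm z_0,\dots,\bm z_{N+1}\in\mathbb R^m$ be the independent standard Gaussian
columns of $\mat G$ belonging to $\xi_0,\dots,\xi_{N+1}$. Each site corresponds to
a linear combination of these columns. Its value of $m\hat s^2$ is the squared
norm of its residual, after projection away from the selected sites.

Constants may now depend on $\gamma$. Each probabilistic estimate below fails with
probability at most $\exp(-m^{c})$ for some $c>0$, and there are polynomially many
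of them. We work on the event that all hold, so all $o(1)$ terms are uniform over
the groups. In particular, $|\bm z_i|^2=(1+o(1))m$ for every $i$.

\subsection{The order of the groups}
Consider the \emph{restricted process}, which visits the groups in order and
applies the selection rule only to the pairs of the current group that have not
yet been used. We compare the squared residuals at any step during group $t$.

For an unused pair $i\in I_t$, the squared distance from $\bm z_i$ to the span of
$\bm z_0$ and all other columns of groups $1,\dots,t$ is $\chi^2_{m_{t+1}}$. So both
sites of the pair have squared residual at least $c_t^2(m_{t+1}-m^{2/3})$.

For a pair $i$ in a later group, $\bm z_i$ is independent of the restricted process
so far. Its squared residual at the start of group $t$ is $\chi^2_{m_t}$. Since
$\rho_s|\bm z_0|=O(1)$ for every $s$, both sites have squared residual at most
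$c_{t+1}^2(m_t+2m^{2/3})$.

The remaining site of a used pair has squared residual $O(1)$, and the sites
$x^\circ,x'$ have squared residuals $O(\sqrt m)$. Since
\[
 \frac{c_t^2m_{t+1}}{c_{t+1}^2m_t}=\frac{m_t}{m_{t+1}}\ge1+\frac Km,
\]
each allowed site exceeds each other site by a factor of at least $1+cm^{-1/4}$.
The probability that Algorithm~\ref{algo} ever takes a site that is not allowed is
then at most $Nn(1+cm^{-1/4})^{-\beta}$, which tends to zero. It suffices to
analyze the restricted process.

\subsection{The effect of one group}
At the start of group $t$, work in the orthogonal complement of the selected
columns, which has dimension $m_t$. Let $\bm g$ be the projection of $\bm z_0$, and
let $\mat Z$ contain the projections of $\bm z_i$ for $i\in I_t$. Given the past,
$\mat Z$ is an $m_t\times K_t$ standard Gaussian matrix. Put
\[
 \rho=\rho_t,\qquad h_t=K_t/m_t,\qquad \phi_t=m_t/|\bm g|^2,\qquad
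 \bm\chi=\mat Z^\trans\bm g/|\bm g|.
\]
Then $\bm\chi$ is standard Gaussian, and $\rho|\bm g|=(\Lambda\phi_t)^{-1/2}=O(1)$.
Standard Gaussian estimates~\cite[Theorem~II.13]{davidson} give
\begin{equation}
 \label{eq:iso}
 \|\mat Z^\trans\mat Z/m_t-\mat I\|=O(\sqrt{K/m}),\qquad
 |\bm\chi|^2=(1+o(1))K_t .
\end{equation}

Let $\bm\nu\in\{\pm1\}^{K_t}$ be the signs selected in this group. Up to the factor
$c_t$, the selected columns form $\mat V=\mat Z+\rho\bm g\bm\nu^\trans$. On the span
of $\mat Z$ and $\bm g$, consider the linear functional that equals $1$ on $\bm g$
and $-\rho\nu_i$ on column $i$ of $\mat Z$. Its kernel is the range of $\mat V$, so
its norm is the reciprocal of the distance from $\bm g$ to that range. Splitting it
along the range of $\mat Z$ and the orthogonal complement gives
\[
 \frac{\phi_{t+1}}{m_{t+1}}
 =\frac{(1+\rho\bm\nu^\trans\mat Z^+\bm g)^2}{|\bm g-\mat Z\mat Z^+\bm g|^2}
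 +\rho^2\bm\nu^\trans(\mat Z^\trans\mat Z)^{-1}\bm\nu .
\]
Put $\kappa_t=\bm\nu^\trans\bm\chi/K_t$, so that $|\kappa_t|\le1+o(1)$. By
Eq.~\eqref{eq:iso}, the denominator is $|\bm g|^2(1-h_t+o(h_t))$, and
\[
 \rho\bm\nu^\trans\mat Z^+\bm g=\frac{h_t(\kappa_t+o(1))}{\sqrt{\Lambda\phi_t}},
 \qquad \bm\nu^\trans(\mat Z^\trans\mat Z)^{-1}\bm\nu=(1+o(1))h_t .
\]
Since $m_{t+1}=m_t(1-h_t)$, it follows that
\begin{equation}
 \label{eq:rec}
 \phi_{t+1}=\phi_t+h_t\Big(2\kappa_t\sqrt{\phi_t/\Lambda}+1/\Lambda+o(1+\phi_t)\Big).
\end{equation}
We have $\phi_1=1+o(1)$ and $\sum_th_t\to\Lambda$. Gronwall's inequality therefore
bounds all $\phi_t$ by a constant depending only on $\gamma$, whatever the signs.
Hence $\rho|\bm g|\ge c_0$ for some $c_0=c_0(\gamma)>0$.

\subsection{The selected signs}
Let $\chi$ be standard normal, and define $\kappa=\E[\chi\tanh(c_0b\chi)]>0$. For
$b=\infty$, this means $\kappa=\E|\chi|=\sqrt{2/\pi}$. We show that
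$\kappa_t\ge\kappa-o(1)$.

Number the columns $\bm v_i$ of $\mat V$ in order of selection, and let $\mat P_i$
project onto the span of the first $i$ of them. Let $\tilde{\bm z}_i$ be the
corresponding column of $\mat Z$, and put
\[
 \zeta_i=\langle\tilde{\bm z}_i,(\mat I-\mat P_{i-1})\bm g\rangle/|\bm g| .
\]
We first prove that, for every order and every choice of signs,
\begin{equation}
 \label{eq:close}
 |\bm\zeta-\bm\chi|^2=o(K).
\end{equation}
Since $\|\mat V-\mat Z\|=O(\sqrt K)$, the first estimate in Eq.~\eqref{eq:iso} also
holds for $\mat V$. Moreover, $|\mat V^\trans\bm g|=O(\sqrt K|\bm g|)$. Writing
$\mat V_{>i}$ for the columns after column $i$, we deduce
\[
 \|\mat P_i\mat V_{>i}\|^2=O(K),\qquad |\mat P_{K_t}\bm g|^2=O(K/m)|\bm g|^2 .
\]
We use the dyadic decomposition of Rademacher and Menshov. For a dyadic interval
$J\subset\{1,\dots,K_t\}$, let $\mat Q_J=\sum_{l\in J}(\mat P_l-\mat P_{l-1})$. Each
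$\mat P_{i-1}$ is a sum of $O(\log K)$ such projections with $\max J<i$. Thus
\begin{align*}
 \sum_i\langle\bm v_i,\mat P_{i-1}\bm g\rangle^2
 &\le O(\log K)\sum_J\sum_{i>\max J}\langle\bm v_i,\mat Q_J\bm g\rangle^2
 \le O(K\log K)\sum_J|\mat Q_J\bm g|^2\\
 &\le O(K\log^2K)\,|\mat P_{K_t}\bm g|^2=o(K)|\bm g|^2 .
\end{align*}
Also,
$|\langle\bm v_i-\tilde{\bm z}_i,\mat P_{i-1}\bm g\rangle|
=\rho|\mat P_{i-1}\bm g|^2=o(|\bm g|)$. This proves Eq.~\eqref{eq:close}.

When pair $i$ is selected, its two squared residuals are
$c_t^2(\omega_i\pm2\rho|\bm g|\zeta_i)$ for some $0<\omega_i\le2m$. Condition on
$\mat G$, the earlier selections and the identity of this pair. The conditional
mean of $\nu_i\zeta_i$ is
\[
 |\zeta_i|\tanh\Big(\beta\operatorname{artanh}\frac{2\rho|\bm g||\zeta_i|}{\omega_i}\Big)
 \ge\psi(\zeta_i),\qquad \psi(z):=z\tanh(c_0\beta z/m),
\]
with $\psi(z)=|z|$ if $\beta=\infty$. The variable $\nu_i\zeta_i$ has conditional
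range at most $2|\zeta_i|$. Hoeffding's lemma and the resulting exponential
supermartingale give
\[
 \mathbb P\Big(\sum_i\nu_i\zeta_i<\sum_i\psi(\zeta_i)-K^{2/3},\ |\bm\zeta|^2\le3K\Big)
 \le\exp(-K^{1/3}/6).
\]
The condition $|\bm\zeta|^2\le3K$ holds by Eqs.~\eqref{eq:iso} and
\eqref{eq:close}. The function $\psi$ is $2$-Lipschitz, and $\E\psi(\chi)\to\kappa$.
Gaussian concentration gives $\sum_i\psi(\chi_i)=(\kappa+o(1))K_t$, and this sum
does not depend on the order of selection. Using Eq.~\eqref{eq:close} twice, we get
\[
 \bm\nu^\trans\bm\chi\ge\sum_i\psi(\zeta_i)-o(K)\ge(\kappa-o(1))K_t .
\]

\subsection{Completion of the proof}
Insert $\kappa_t\ge\kappa-o(1)$ into Eq.~\eqref{eq:rec}. The map
$\phi\mapsto\phi+h_t(2\kappa\sqrt{\phi/\Lambda}+1/\Lambda)$ is increasing, and it is
the Euler step of length $h_t/\Lambda$ for
\[
 \Phi'(s)=2\kappa\sqrt{\Lambda\Phi(s)}+1,\qquad \Phi(0)=1 .
\]
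The step lengths tend to zero and their sum tends to one. Hence
$\phi_{B+1}\ge\Phi(1)-o(1)$. Since $(\sqrt\Phi)'>\kappa\sqrt\Lambda$, we have
$\sqrt{\Phi(s)}>1+\kappa\sqrt\Lambda\,s$ for $s>0$. Integrating the equation gives
\[
 \Phi(1)>2R,\qquad R:=1+\kappa\sqrt\Lambda+\kappa^2\Lambda/2 .
\]
For $b=\infty$, this is the value in Eq.~\eqref{eq:R}.

For every choice of signs, the true variance of $\xi_0$ given the $N$ sensors is
$(1+\sum_tK_t\rho_t^2)^{-1}=1/2+o(1)$. Therefore
\[
 \sigma_N^2(x^\circ)=\frac{1+o(1)}{2\sqrt m},\qquad
 \frac{\hat s_N^2(x^\circ)}{1-N/m}=\frac1{\phi_{B+1}\sqrt m}
 \le\frac{1+o(1)}{\Phi(1)\sqrt m}.
\]
This proves the first inequality of the theorem.

Finally, fix $R'$ with $R<R'<\Phi(1)/2$. The column $\bm z_{N+1}$ is independent of
the restricted process, so
\[
 \frac{\hat s_N^2(x')}{1-N/m}=\frac{1+o(1)}{2R'\sqrt m}.
\]
This exceeds the value at $x^\circ$ by a factor bounded away from one, and all other
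sites have reported variance $O(1/m)$. Since $\beta\to\infty$, the next sensor is
$x'$ with probability tending to one. As
$\sigma_N^2(x^\circ)/\sigma_N^2(x')\to R'>R$, the second inequality follows. \qed

\end{document}
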